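# Convex State Constraints under Which Continuous Quadratic Programs Are Lipschitz Stable in the Maximum Norm

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction

The duality theory of W. S. Dorn [2] was carried over to paired spaces by A. Murakami [11], who applied it to continuous quadratic programs. Those programs are solved in $L^2$, although the data and the solutions of interest are bounded functions.

In finite dimensions the choice of norm is harmless. The minimizer of a strictly convex quadratic function over a closed convex set is a Lipschitz function of the linear term and of a translation of the set, whatever the set may be. We determine for which convex sets this remains true in the maximum norm when the set constrains an integral of the unknown function.

Let $I=[0,T]$, $((x,y))=\int_I x\cdot y\,dt$ and $Jz(t)=\int_0^t z(s)ds$. Spaces of vector functions on $I$ are written simply $L^p$. An operator is *smoothing* if it is bounded from $L^1$ into $L^\infty$. Fix an integer $k\ge1$, a closed convex set $Q\subset R^m$ and a point $y_0$, and put
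$$\mathcal K=\{z\in L^2;\ y_0+J^kz(t)\in Q\text{ for all }t\in I\}.$$
The primal program, which has a state constraint of order $k$, is:
$$\text{Minimize } ((x,Mx))+((x,c))\quad\text{subject to } Ax-a\in\mathcal K .$$
Its dual program is:
$$\text{Maximize } -((u,Mu))+((a,w))+\inf_{z\in\mathcal K}((z,w))\quad\text{subject to } c-A^*w+2Mu=0 .$$
The following conditions are in force throughout.

(A.1) *$M$ is symmetric and coercive on $L^2$. It is the sum of a smoothing operator and multiplication by a continuous, symmetric, positive definite matrix $D(t)$.*

(A.2) *$Ax(t)=B(t)x(t)+\int_0^tK(t,s)x(s)ds$, where $B(t)$ is continuous and of full row rank $m$, and $K$ is bounded and measurable.*

(A.3) *$y_0$ is an interior point of $Q$.*

The two programs then have unique solutions $x$ and $(x,w)$. For $2<p\le\infty$ we call the program *$p$-stable* if $(c,a)\mapsto(x,w)$ sends $L^p$ data to $L^p$ solutions and is Lipschitz on bounded sets. For $p=\infty$ this is the estimate required for strong regularity [12] in the norm in which nonlinear control problems are differentiable.

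A boundary point $y$ of $Q$ is *smooth* if it has only one inward unit normal $\nu(y)$. Put $\sigma(\nu_1,\dots,\nu_r)=\min_{|\lambda|=1}|\sum\lambda_j\nu_j|$ and consider the following gap condition.

(G) *For each bounded set there is $\kappa$ such that any smooth boundary points $y_1,\dots,y_r$ $(r\le m)$ in that set satisfy*
$$\sigma(\nu(y_1),\dots,\nu(y_r))\le\kappa\max_{i,j}|y_i-y_j|\quad\text{or}\quad\sigma(\nu(y_1),\dots,\nu(y_r))\ge1/\kappa .$$

Our main result, Theorem 2, says that **for $k=1$ the program is $\infty$-stable if and only if $Q$ satisfies (G).** No smoothness of $Q$, no description by inequalities and no condition on the contact times is assumed. All polyhedra satisfy (G), as do smooth convex systems of constant rank, however dependent their active constraints are. On the other hand, two convex quadratic inequalities can already violate it.

Theorem 3 treats every order when $Q$ is a cone or a polyhedron. Stability for one $p>2$ is then equivalent to stability for all $p>2$. It holds exactly for polyhedral $Q$ if $k=1$, and exactly for simple polyhedral $Q$ if $k\ge2$. For $k\ge2$ we do not classify other convex sets.

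The closest earlier work is that of A. L. Dontchev and W. W. Hager [1] on smooth first-order constraints with independent active gradients. They obtain Lipschitz stability in $L^2$, a weaker estimate in $L^\infty$, and a Lipschitz estimate in $L^\infty$ under an extra hypothesis on the contacts. K. Malanowski [9] weakened the second-order condition of the $L^2$ theory, and A. Hermant [6] treated one constraint of order two. These papers allow nonlinear dynamics, which we do not consider.

Our main tool is Theorem 1. Its scalar unweighted case is a form of A. Yu. Shadrin's theorem on spline projections [14] (see also [3]), which T. M. Lebair and J. Shen [8] applied to splines with a nonnegative derivative. Our proof does not use that theorem. It adapts the method of weighted integral identities of S. Mayboroda and V. Maz'ya [10], and a block induction used for products of projections by C. S. Güntürk and N. T. Thao [4]. The passage from fixed active sets to a Lipschitz estimate goes back to Hager [5].

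## § 2. Duality and the linearized programs

LEMMA 1. *The operator $S=2(AM^{-1}A^*)^{-1}$ is the sum of a smoothing operator and a continuous positive definite matrix $H(t)$. Let $\pi$ be the metric projection onto $\mathcal K$ for the inner product $((\cdot,S\,\cdot))$, and put $f=-\frac12AM^{-1}c-a$. The unique solutions of the two programs are given by*
$$w=S(\pi(f)-f),\qquad x=\tfrac12M^{-1}(A^*w-c).$$
*The program is $p$-stable if and only if $\pi$ is Lipschitz on bounded subsets of $L^p$.*

PROOF. The operator $AB^T(BB^T)^{-1}$ is the identity plus a Volterra operator, so $A$ is onto and $AM^{-1}A^*$ is coercive. If $M=D+R$, then
$$M^{-1}=D^{-1}-D^{-1}RD^{-1}+D^{-1}RM^{-1}RD^{-1},$$
so $M^{-1}-D^{-1}$ is smoothing. The same identity gives the form of $S$, with $H=2(BD^{-1}B^T)^{-1}$. In particular $M^{-1}$, $S$ and $S^{-1}$ are bounded on every $L^p$.

The stated $x,w$ satisfy $Ax-a=\pi(f)=:z$ and $((z,w))=\inf_{\mathcal K}((\cdot,w))$. For feasible $x'$ and $(u,w')$, the difference of the two objectives is
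$$((x'-u,M(x'-u)))+((Ax'-a,w'))-\inf_{\mathcal K}((\cdot,w'))\ge0 .$$
It vanishes at $x$ and $(x,w)$. This proves optimality, and also uniqueness because $A^*$ is injective. The last assertion follows from the formulas and $\pi(0)=0$; for its necessity take $c=0$, $a=-f$. ∎

A *contact system* consists of a finite set $F\subset(0,T]$ and a set $N_t\subset R^m$ for each $t\in F$. A function $Y$ *satisfies the contacts* if $Y(t)\perp N_t$ at every $t\in F$ in its domain. We put
$$\mathcal N=\{z\in L^2;\ J^kz\text{ satisfies the contacts}\},$$
and denote by $P$ the $S$-orthogonal projection onto $\mathcal N$.

LEMMA 2. *Suppose that the program is $p$-stable. For each $R$ there is $\Lambda$ with the following property. Let $\bar z\in\mathcal K$ with $\|\bar z\|_\infty\le R$, and let $y=y_0+J^k\bar z$ pass through smooth boundary points at distinct times $t_1,\dots,t_r$. Take $N_{t_j}=\{\nu_j\}$, where $\nu_j=\nu(y(t_j))$. If $f\in L^p$ and $f+g\in\mathcal N$, then*
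$$\|Pf\|_p\le\Lambda\|f\|_p,\qquad \|Pf-f\|_2\le\Lambda\|g\|_2 .$$
*If $p=\infty$, then also $\|Pf-f\|_1\le\Lambda\|g\|_1$.*

PROOF. Multiply $y-y_0$ by $1-\varepsilon\prod(t-t_j)^2$ with $\varepsilon>0$ small. At the cost of replacing $R$ by $R+1$, we may thus assume that $y(t)$ is interior at all other times.

As $\tau\downarrow0$ the sets $(\mathcal K-\bar z)/\tau$ increase, and they lie in the cone
$$\mathcal C=\{\varphi;\ \nu_j\cdot J^k\varphi(t_j)\ge0\text{ for all }j\}.$$
If all these inequalities are strict, then $y+\tau J^k\varphi$ is interior near each $t_j$ for some $\tau>0$. By convexity and compactness, $\bar z+\tau\varphi\in\mathcal K$ for all small $\tau$. Such $\varphi$ are dense in $\mathcal C$. Hence $(\pi(\bar z+\tau f)-\bar z)/\tau$ converges in $L^2$ to the projection $\pi_{\mathcal C}(f)$. By Fatou's lemma, $\pi_{\mathcal C}$ is Lipschitz in $L^p$ with a constant depending only on $R$.

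Put $\theta_j(t)=\nu_j(t_j-t)_+^{k-1}$ and $\theta=\sum\theta_j$. Since $S(Pf-f)$ is a linear combination of the $\theta_j$, we have $\pi_{\mathcal C}(f-\tau S^{-1}\theta)=Pf$ for large $\tau$. Also $\pi_{\mathcal C}(-\tau S^{-1}\theta)=0$. This bounds $P$ on $L^p$.

When $p=\infty$, the identity $P^*=SPS^{-1}$ bounds $P$ on $L^1$ too. Finally, $Pf-f=g-Pg$. ∎

## § 3. A uniform estimate for the projections

THEOREM 1. *Let a contact system and numbers $\kappa,\rho_0>0$ be given. Suppose that for each closed interval $\Delta^*$ of length $2\rho_0$ there are at most $\kappa$ sets $Z_i\subset F\cap\Delta^*$ $(i\ge1)$ which cover the times in $\Delta^*$ with $N_t\not\subset\{0\}$, and that one of the following holds.*

(I) *$k=1$. Let $\Delta_0\subset\Delta\subset\Delta^*$ be closed intervals of positive length which meet the same sets $Z_i$, and let $Y\in H^1(\Delta)$ satisfy the contacts with $|Y|\le L$. Then there is a Lipschitz function $q$ on $\Delta$ which satisfies the contacts, with*
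$$|q'|\le\kappa L\ \text{ on }\Delta,\qquad |Y-q|\le\kappa\Big(\int_{\Delta_0}|Y'|+L|\Delta_0|\Big)\ \text{ on }\Delta_0 .$$

(II) *$k\ge2$. There are constant unit vectors $\nu_i$ with $\sigma(\nu_1,\nu_2,\dots)\ge1/\kappa$ such that $N_t$ and $\{\nu_i;\ t\in Z_i\}$ have the same span for $t\in F\cap\Delta^*$.*

*Then $\|Pf\|_p\le C\|f\|_p$ for $2\le p\le\infty$, where $C$ depends only on $k,m,T,S,\kappa,\rho_0$.*

PROOF. *Step 1. Reductions.* Suppose that the assertion is known when $S$ is replaced by a constant matrix $H_0=H(t_0)$, uniformly in $t_0$. Call the corresponding projection $P_0$. Let $\zeta$ be smooth and supported near $t_0$, and let $\tilde H$ equal $H$ on its support and $H_0$ elsewhere.

The operator $\Pi\varphi=(\zeta J^k\varphi)^{(k)}$ preserves $\mathcal N$ and differs from multiplication by $\zeta$ by a smoothing operator. For $z=Pf$ we therefore have
$$\Pi^*S(z-f)=\tilde H(\Pi z-g)\perp\mathcal N,\qquad \|g\|_p\le C\|f\|_p .$$
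Consequently
$$\Pi z=P_0H_0^{-1}\big(\tilde Hg-(\tilde H-H_0)\Pi z\big).$$
If the support of $\zeta$ is small, this is a contraction equation in both $L^2$ and $L^p$. Thus $\|\zeta z\|_p\le C\|f\|_p$, and a partition of unity finishes the argument.

We may now assume $S=H_0$, and we use its inner product $\langle\ ,\ \rangle$ and norm on $R^m$. By symmetry and interpolation it suffices to bound $P$ on $L^1$. Let $\rho\le\min(\rho_0,T)$ be a number to be fixed at the end. Constants $C$ are independent of $\rho$. By approximation with step functions, it suffices to bound $\|Pf\|_1$ when $|f|\le1/\delta$ and $f$ is supported in a subinterval of length $2\delta\le\rho$.

Put $u=Pf$ and $Y=J^ku$, extending $u$ and $f$ by zero outside $I$. Translate time so that the subinterval is $[-\delta,\delta]$, and take $\Delta^*=[-\rho_0,\rho_0]$. Let $Z_0$ be the closed half-line to the left of $I$, on which $Y=0$. Then
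$$\int\langle u-f,\Phi^{(k)}\rangle dt=0\tag{1}$$
for every $\Phi\in H^k_{\rm loc}$ which satisfies the contacts and vanishes on $Z_0$. Put $L=\sup|Y|$ in case (I) and $L=0$ in case (II), and define
$$\Psi(R)=1+\rho L+\int_{-R}^R|u|dt .$$
Note that $\Psi(2\delta)\le C(1+\rho L)$.

*Step 2. Correctors.* A *corrector* on an interval is a function $q$ which satisfies the contacts, vanishes on $Z_0$, and has $|q^{(k)}|\le CL$ there.

For $2\delta\le R\le R'\le\rho$, call $[R,R']$ *quiet* if:

- each number $\min(k,\#(Z_i\cap[-r,r]))$, $i\ge1$, is the same at $r=R$ and $r=R'$;
- $Z_0$ meets both or neither of $[-R,R]$ and $[-R',R']$.

A quiet range has a corrector $q$ on $[-R',R']$ for which $W=Y-q$ satisfies
$$|W^{(j)}(t)|\le Cr^{k-1-j}\Psi(r)\qquad(|t|\le r,\ R\le r\le R',\ 0\le j<k).\tag{2}$$
Indeed, if $Z_0$ meets $[-R,R]$, take $q=0$. Otherwise, in case (I), use the hypothesis. In case (II), complete the $\nu_i$ to a basis by orthonormal vectors perpendicular to them. Interpolate each coordinate $\nu_i\cdot Y$ at $k$ points of $[-R,R]$ by a polynomial of degree less than $k$. Choose these points in $Z_i$ if possible; otherwise include all of $Z_i\cap[-R,R]$ among them. This defines a corrector, and Rolle's theorem gives (2).

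Take $R'=R$ and $\Phi=Y-\eta W$ in (1), where the cutoff $\eta$ is $1$ on $[-R/2,R/2]$ and $0$ outside $(-R,R)$. The difference $\Phi^{(k)}-(1-\eta)u$ is supported in $[-R,R]$ and is bounded by $C\Psi(R)/R$. Hence
$$\int_{|t|>R}|u|^2dt\le C\Psi(R)^2/R .$$
The Schwarz inequality now gives
$$\Psi(r)^2/r\le C\Psi(R)^2/R\qquad(2\delta\le R\le\rho,\ r\ge R).\tag{3}$$
Hardy's inequality gives $\int_R^\infty\Psi(r)^2r^{-2}dr\le C\Psi(R)^2/R$. Estimating the integral over $[R,e^\lambda R]$ from below by (3), we obtain
$$e^{-\lambda}\Psi(e^\lambda R)^2\le C\lambda^{-1}\Psi(R)^2\qquad(2\delta\le R<e^\lambda R\le\rho).\tag{4}$$

*Step 3. A weighted inequality.* For $t>0$ and $0<r\le\infty$ put
$$\omega=\frac t{1+t/r},\qquad U=\Big(\frac W{1+t/r}\Big)^{(k-1)} .$$
Then $W^{(k)}=(1+t/r)U'+(k/r)U$ and $(\omega W)^{(k)}=tU'+kU$. It follows that
$$\langle W^{(k)},(\omega W)^{(k)}\rangle=\omega|W^{(k)}|^2+\frac k2(|U|^2)'+\frac{k^2}{r+t}|U|^2 .\tag{5}$$

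Fix a quiet range. Put $t_j=Re^j$, and let $n$ be the largest integer with $t_n\le R'$. Call $I_j=[t_j,t_{j+1}]$, $0\le j<n$, the *windows*. For $l<l'$, let $\chi$ rise smoothly from $0$ to $1$ on $I_l$, stay equal to $1$ up to $I_{l'}$, and fall to $0$ on $I_{l'}$, with $|\chi^{(j)}|\le Ct^{-j}$.

Let $W$ be $Y$ minus any corrector on $[t_l,t_{l'+1}]$. Taking $\Phi=\chi\omega W$ in (1) and using (5), we find
$$\begin{aligned}\int\chi\omega|W^{(k)}|^2-\frac k2\int\chi'|U|^2\le{}&C\int_{I_l\cup I_{l'}}\omega|W^{(k)}|\sum_{j<k}t^{j-k}|W^{(j)}|\\&+CL\int_{t_l}^{t_{l'+1}}\omega\big(|W'|+|W|/t\big).\end{aligned}\tag{6}$$
The last term comes from the derivative of the corrector and is present only for $k=1$.

*Step 4. Summation over windows.* Let $q$ and $W$ be as in (2). Put $t=Re^s$, $\partial=d/ds$, $v(s)=t^{1-k}W(t)$ and $\beta_j=\int_{I_j}|u|dt$. Define
$$\alpha_j=\beta_j+Lt_j\quad(k=1),\qquad \alpha_j=\int_j^{j+1}\sum_{i=1}^k|\partial^iv|\,ds\quad(k\ge2).$$
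For $k\ge2$ we have $tu=(\partial+1)\cdots(\partial+k-1)\partial v$, and variation of constants applies to $\partial v$. Thus in both cases $\beta_j\le C\alpha_j$ and
$$\alpha_j\le C\Big(e^{l-j}\alpha_l+\sum_{l<i\le j}e^{i-j}\beta_i+Lt_j\Big)\qquad(l<j).\tag{7}$$

Let $\tilde q$ be a corrector on $[t_l,t_{l'+1}]$. If $k\ge2$, require that $\tilde q=q+t^{k-1}\xi$ with a constant vector $\xi$. Put $\tilde v=t^{1-k}(Y-\tilde q)$. We claim that
$$\sum_{l<j<l'}\alpha_j^2\le C\big(\alpha_l^2+\alpha_{l'}^2+|\tilde v(l)|^2\big).\tag{8}$$

Apply (6) to $Y-\tilde q$ with $r=\infty$. On window $j$, the functions $\tilde v-\tilde v(j)$ and $\partial^i\tilde v$ $(0<i<k)$ are $O(\alpha_j)$. In particular $U=(k-1)!\,\tilde v(j)+O(\alpha_j)$. In the last term of (6), use $|\tilde v|\le|\tilde v(l')|+C\sum_{j\le i\le l'}\alpha_i$ on window $j$, and $Lt_j\le e^{j-l'}\alpha_{l'}$. Since $\beta_j^2\le\int_{I_j}t|u|^2dt$ and $\chi'\le0$ on $I_{l'}$, we get
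$$\sum_{l<j<l'}\beta_j^2+|\tilde v(l')|^2\le C\Big(|\tilde v(l)|^2+\alpha_l^2+\alpha_{l'}^2+\alpha_{l'}|\tilde v(l')|+\alpha_{l'}\Big(\sum_{l\le j\le l'}\alpha_j^2\Big)^{1/2}\Big).$$
By (7) we may replace $\beta_j$ on the left by $\alpha_j$. Absorbing the last two terms proves (8).

Next we show that every block $\mathcal B$ of consecutive windows satisfies
$$\sum_{j\in\mathcal B}\alpha_j\le C\max_{j\in\mathcal B}\alpha_j .\tag{9}$$
We use induction on the number of sets $Z_0,Z_1,\dots$ met by the block. If there are none, (1) shows that $u$ is a polynomial of degree less than $k$ there. By equivalence of norms in finite dimensions, $\alpha_j$ is then comparable to a sum $\sum_{0<|i|\le k}c_ie^{ij}$ with $c_i\ge0$, and (9) follows.

Otherwise cut $\mathcal B$, from left to right, into blocks $\mathcal B_1,\dots,\mathcal B_b$. End each one as soon as it has met all the sets met by $\mathcal B$; the last may be incomplete. Put $\gamma_h=\max_{\mathcal B_h}\alpha_j$. The induction hypothesis applies to $\mathcal B_h$ without its last window, so $\sum_{\mathcal B_h}\alpha_j\le C\gamma_h$.

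Let $h<h'$, let $l$ be the last window of $\mathcal B_h$, and let $l'$ be the first window of $\mathcal B_{h'}$. We can choose $\tilde q$ so that $|\tilde v(l)|\le C\gamma_h$:

- If $\mathcal B$ meets $Z_0$, take $\tilde q=q=0$.
- Otherwise, in case (I), use the hypothesis, with $\Delta_0$ and $\Delta$ the intervals covered by $\mathcal B_h$ and $\mathcal B$.
- In case (II), let $\xi$ be the projection of $v(l)$ onto the common kernel of those $\nu_i$ for which $Z_i$ meets $\mathcal B$. Each such $\nu_i\cdot v$ has a zero in $\mathcal B_h$, which gives the bound.

Hence (8) yields
$$\sum_{h<i<h'}\gamma_i^2\le C(\gamma_h^2+\gamma_{h'}^2).$$
In particular $\sum\gamma_i^2\le C\max\gamma_i^2$. For fixed $h$, the sums $s_d=\sum_{|i-h|\le d}\gamma_i^2$ satisfy $s_{d-1}\le C(s_d-s_{d-1})$ for $1\le d\le\min(h-1,b-h)$. Therefore
$$\gamma_h\le C\vartheta^{\min(h-1,b-h)}\max_i\gamma_i$$
with a fixed $\vartheta<1$. Summing over $h$ proves (9).

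*Step 5. Conclusion.* We show that $\Psi(R')\le C\Psi(R)$ on a quiet range. Let $\lambda$ be a large integer, to be fixed below. If $n\le\lambda+1$, use (3). Otherwise apply (6) with $l=0$, $l'=n-1$, $r=t_{n-\lambda}$ and the corrector of (2).

The terms from $I_0$ are at most $C\Psi(R)^2$. The error from $I_{n-1}$ is at most $Ce^{-\lambda}\Psi(t_n)^2$. Since $Lr\le e^{-\lambda}\Psi(R)$, the last term of (6) is at most $C\lambda e^{-\lambda}\Psi(R)\Psi(t_n)$. By (4),
$$\int\chi\omega|W^{(k)}|^2\le C\big(\Psi(R)^2+\lambda^{-1}\Psi(r)^2\big),$$
with $C$ independent of $\lambda$.

Now $\omega\ge t/2$ for $t\le r$, and $\alpha_0\le C\Psi(R)$ by (2) and (3). Thus (7) gives
$$\alpha_j\le C\big(\Psi(R)+\lambda^{-1/2}\Psi(r)\big)\qquad(0\le j<n-\lambda).$$
By (9), the same bound holds for $\int_R^r|u|$. Reflection gives it for $\int_{-r}^{-R}|u|$. Hence
$$\Psi(r)\le C\Psi(R)+C\lambda^{-1/2}\Psi(r).$$
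Fix $\lambda$ so that the last term is absorbed. Then (3) gives $\Psi(R')\le C\Psi(R)$.

The interval $[2\delta,\rho]$ splits into at most $k\kappa+2$ intervals inside which every range is quiet. Since $\Psi$ is continuous, $\Psi(\rho)\le C(1+\rho L)$. By (3) once more,
$$\|u\|_1\le C\rho^{-1/2}(1+\rho L).$$
Finally $L\le\|u\|_1$, so a sufficiently small fixed $\rho$ completes the proof. ∎

## § 4. State constraints of the first order

We first pass from Theorem 1 to the map $\pi$, for any $k$. Let $N(y)$ be the cone of inward normals of $Q$ at $y$.

A *chart* at $y^*\in\partial Q$ consists of an open ball $O$ about $y^*$, finitely many closed sets $E_i\subset\partial Q$ containing $y^*$, and Lipschitz maps $\nu_i:O\to R^m$. We require that for $y\in\partial Q\cap O$ the vectors $\nu_i(y)$ with $y\in E_i$ have unit length and generate $N(y)$.

For finite $F\subset(0,T]$, let $\pi_F$ be the $S$-projection obtained by imposing the state constraint only at the times in $F$. The *trajectory* $y=y_0+J^k\pi_F(f)$ determines the contact system $N_t=N(y(t))$, $t\in F$.

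LEMMA 3. *Let $f$ range over a ball about $0$ in $L^p$, $2<p\le\infty$. Then $\pi_F(f)$ is bounded in $L^p$, uniformly in $F$ and $f$. Suppose moreover that every boundary point has a chart, and that the contact systems of these trajectories satisfy the hypotheses of Theorem 1 with common $\kappa,\rho_0$. Then $\pi$ is Lipschitz in $L^p$ on the ball.*

PROOF. Put $z=\pi_F(f)$ and $w=S(z-f)$. Both are bounded in $L^2$. Evaluation of $J^k\varphi$ on $F$ is onto, so optimality gives
$$((\varphi,w))=\sum_{t\in F}\mu_t\cdot J^k\varphi(t),\qquad \mu_t\in N(y(t)).$$
If $Q$ contains the ball of radius $r_0$ about $y_0$, then
$$\mu\cdot(y_0-y)\ge r_0|\mu|\qquad(\mu\in N(y)).\tag{10}$$
Thus $r_0\sum|\mu_t|\le-((z,w))\le C$. Hence $w$ is bounded in $L^\infty$, and $z=f+S^{-1}w$ is bounded in $L^p$. In particular the trajectories are uniformly bounded, so finitely many charts suffice.

Let $f_\theta=f_0+\theta\dot f$, $0\le\theta\le1$, be a segment in the ball. The curve $z_\theta=\pi_F(f_\theta)$ is Lipschitz in $L^2$, and so is the integral of its derivative. Fix a point $\theta$ of differentiability and use the contact system of $y_\theta$. For $\nu\in N_t$, the function $\theta'\mapsto\nu\cdot y_{\theta'}(t)$ has a minimum at $\theta$. Therefore $\dot z\in\mathcal N$.

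For $\theta'$ near $\theta$ and $t\in F$, the point $y_{\theta'}(t)$ lies only in sets $E_i$ which contain $y_\theta(t)$. Its multiplier $\mu'_t$ is a nonnegative combination of the corresponding $\nu_i(y_{\theta'}(t))$. By (10), the sum of the coefficients is at most $C|\mu'_t|$. Hence, for $\varphi\in\mathcal N$,
$$((\varphi,w_\theta))=0,\qquad |((\varphi,w_{\theta'}))|\le C\|y_{\theta'}-y_\theta\|_\infty\|J^k\varphi\|_\infty .$$
It follows that $|((\varphi,\dot w))|\le C\|\dot f\|_2\|\varphi\|_1$ on $\mathcal N$. By the Hahn–Banach theorem there is $g$ with $\|g\|_\infty\le C\|\dot f\|_2$ and $\dot w-g\perp\mathcal N$. This says that
$$\dot z=P(\dot f+S^{-1}g).$$
Theorem 1 gives $\|\dot z\|_p\le C\|\dot f\|_p$. Thus $\pi_F$ is Lipschitz, uniformly in $F$.

When $F$ increases to a dense set, the constraint sets decrease to $\mathcal K$ and $\pi_F(f)\to\pi(f)$ in $L^2$. Fatou's lemma finishes the proof. ∎

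We can now prove the main result.

THEOREM 2. *Assume (A.1)–(A.3) and $k=1$. The program is $\infty$-stable if and only if $Q$ satisfies (G).*

PROOF. *Necessity.* Let $y_1,\dots,y_r$ be smooth boundary points in a fixed bounded set, with normals $\nu_j$ and diameter $h$. Put $\sigma=\sigma(\nu_1,\dots,\nu_r)$. Since $\sigma\le1$, we need only consider $r\ge2$, $\sigma>0$ and $0<h\le T/(2m)$.

Put $t_j=T/2+jh$. The polygonal path which starts at $y_0$, passes through $y_j$ at $t_j$ and then stops lies in $Q$ and has bounded speed. So Lemma 2 applies with a fixed $\Lambda$.

Since $\sigma$ is a singular value, there are unit vectors $\lambda$ and $\xi$ with
$$\sum\lambda_j\nu_j=\sigma\xi,\qquad \nu_j\cdot\xi=\sigma\lambda_j .$$
Take $f\equiv\xi$. Let $g$ be the derivative of the polygonal function which is $0$ at $0$, equals $-t_j\sigma\lambda_j\nu_j$ at $t_j$, and is constant after $t_r$. Then $f+g\in\mathcal N$ and $\|g\|_1\le C\sigma$.

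By Lemma 2, $W=JPf$ satisfies $|W'|\le\Lambda$ and $|W(t)-t\xi|\le C\Lambda\sigma$. The contacts give
$$\sigma\,\xi\cdot W(t_1)=\sum_j\lambda_j\nu_j\cdot\big(W(t_1)-W(t_j)\big).\tag{11}$$
Therefore $\sigma(T/2-C\Lambda\sigma)\le C\Lambda h$, which is (G).

*Sufficiency.* We construct charts and then verify (I).

Fix $y^*\in\partial Q$. By (10), the normals $\nu,\nu'$ at smooth points $y,y'$ near $y^*$ have $|\nu+\nu'|$ bounded away from zero. Also $\sqrt2\,\sigma(\nu,\nu')=\min|\nu\pm\nu'|$. So in a small ball, (G) gives
$$|\nu-\nu'|\le\sqrt2\,\kappa|y-y'|\quad\text{or}\quad|\nu-\nu'|\ge\sqrt2/\kappa .$$
(For $m=1$ the first alternative is trivial.) If the ball is small enough, the first alternative is an equivalence relation with finitely many classes. Let $E_i$ be their closures, and extend the normal on each class to a Lipschitz map $\nu_i$.

Every normal cone at a boundary point is generated by limits of normals at smooth points. This follows from [13, Theorem 25.6] applied to the gauge of $Q-y_0$: the subdifferential of a finite convex function is the convex hull of the limits of its gradients. After shrinking the ball to exclude the $E_i$ not containing $y^*$, we have a chart. By continuity, (G) also holds for the vectors $\nu_i(y_i)$ with $y_i\in E_i$.

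Put $\nu_i^*=\nu_i(y^*)$. A *circuit* is a minimal linearly dependent subfamily of these vectors. It has a unit dependence vector $\lambda^*$, unique up to sign, with no zero entry. Shrinking $O$ again, we find $\gamma>0$ with the following two properties.

(a) For each circuit and points $y_i\in E_i\cap O$, there is a unit vector $\lambda$ with the signs of $\lambda^*$ such that
$$|\lambda_i|\ge\gamma,\qquad \Big|\sum\lambda_i\nu_i(y_i)\Big|\le\kappa\max|y_i-y_j| .$$

(b) Let signs $s_i$ be given for some of the indices, and suppose that no nontrivial nonnegative combination of the $s_i\nu_i^*$ vanishes. Then some unit vector $\xi$ satisfies $s_i\nu_i\cdot\xi\le-\gamma$ on $O$ for these indices.

For (a), take a minimizing $\lambda$. As $O$ shrinks, the minimum tends to zero and $\lambda$ tends to $\pm\lambda^*$. So (G) gives the bound; for a circuit of $m+1$ vectors the minimum is zero. Property (b) follows from separation and continuity.

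By Lemma 3, the trajectories for data in a ball of $L^\infty$ are uniformly Lipschitz. Extend them as constants outside $I$. If $\rho_0$ is small, any interval $\Delta^*$ containing a boundary contact is mapped into one of finitely many such charts. Put $\nu_i(t)=\nu_i(y(t))$ and $Z_i=\{t\in F\cap\Delta^*;\ y(t)\in E_i\}$.

Let $\Delta_0,\Delta,Y$ be as in (I), normalized so that $L=1$. Keep only the indices for which $Z_i$ meets $\Delta$, and put $d_i(t)=\operatorname{dist}(t,Z_i\cap\Delta)$. For $t\in\Delta$ and $\eta>0$ define
$$\Omega(t,\eta)=\{v;\ |\nu_i(t)\cdot v|\le C_0(d_i(t)+\eta)\text{ for all }i\}.$$

We claim that, for a large fixed $C_0$, property (b) applies to the signed inequalities active at any $v\in\Omega(t,\eta)$ with $|v|\le2$. If not, the active indices contain a circuit whose dependence has the active signs. Apply (a) at the times of $Z_i\cap\Delta$ nearest to $t$, and let $d$ be the largest $d_i(t)+\eta$ on the circuit. Then $|\sum\lambda_i\nu_i(t)|\le Cd$, with $C$ independent of $C_0$. But
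$$\sum\lambda_i\nu_i(t)\cdot v=C_0\sum|\lambda_i|(d_i(t)+\eta)\ge C_0\gamma d .$$
This is impossible if $C_0>2C/\gamma$, and the claim follows.

Consequently there is a fixed $C_1$ such that, when $(t,\eta)$ moves a sufficiently small distance $\tau$, the point $v+C_1\tau\xi$ belongs to the new set $\Omega$. Start with $|v|\le1$. Along any polygonal path in $\Delta\times(0,\infty)$ of length at most $1/C_1$, we can then continue $v$ as a selection of $\Omega$ with speed at most $C_1$. Indeed, such a selection extends to the end of its interval by continuity, and beyond that by the move just described.

Fix $t_0\in\Delta_0$ and put $\delta=\int_{\Delta_0}|Y'|+|\Delta_0|$. Each $\nu_i(t)\cdot Y(t)$ has a zero in $\Delta_0$, so $Y(t_0)\in\Omega(t_0,C_2\delta)$ for a fixed $C_2$. If $C_2\delta>1/(2C_1)$, then $q=0$ satisfies (I).

Otherwise, start from $Y(t_0)$ and decrease $\eta$ from $C_2\delta$ to a small $\eta_0>0$. Then move $t$ through $\Delta$ in both directions, which is possible if $2\rho_0\le1/(2C_1)$. As $\eta_0\to0$, a subsequence of these selections converges uniformly to a function $q$ with
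$$|q'|\le C_1,\qquad|\nu_i(t)\cdot q(t)|\le C_0d_i(t),\qquad|q(t_0)-Y(t_0)|\le C_1C_2\delta .$$
Thus $q$ satisfies the contacts, and $|Y-q|\le C\delta$ on $\Delta_0$. This verifies (I), and Lemmas 1 and 3 complete the proof. ∎

COROLLARY. *Assume (A.1)–(A.3) and $k=1$.*

(i) *If $\partial Q$ is of class $C^1$, the program is $\infty$-stable if and only if $\partial Q$ is locally of class $C^{1,1}$.*

(ii) *Let $Q=\{y;\ g_i(y)\ge0\}$ for finitely many concave functions with locally Lipschitz gradients and $g_i(y_0)>0$. Assume the constant rank condition of R. Janin* [7]: *near each point of $Q$, every subfamily of the gradients of the constraints active at that point has constant rank. Then the program is $\infty$-stable.*

PROOF. (i) For a continuous normal, (G) with $r=2$ says that the normal is locally Lipschitz. The latter property implies (G) for all $r$.

(ii) By compactness it suffices to check (G) for points $y_j$ near one boundary point $y^*$. Their normals are normalized gradients of constraints active at $y^*$. If these gradients are independent at $y^*$, then $\sigma$ is bounded below. Otherwise they are also dependent at $y_1$, and $\sigma\le C\max|y_j-y_1|$. ∎

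REMARK. Write $(\xi_1,\xi_2,\xi_3)$ for the coordinates of $R^3$. The set $\{\xi_3\ge\xi_1^2,\ \xi_3\ge\xi_2^2\}$ violates (G), since its two faces meet along $(s,s,s^2)$, $s>0$, with distinct normals whose difference tends to zero with $s$. For this set and $k=1$, no $M$ and $A$ satisfying (A.1) and (A.2) give an $\infty$-stable program.

## § 5. Cones and polyhedra

A polyhedron is *simple* if, at each of its points, the facets containing that point have linearly independent normals. A cone with interior points is a simple polyhedron exactly when it is linearly equivalent to the product of an orthant and a linear space.

THEOREM 3. *Assume (A.1)–(A.3). Let $Q$ be a closed convex cone or a polyhedron, and let $2<p\le\infty$.*

(i) *For $k=1$, the program is $p$-stable if and only if $Q$ is a polyhedron.*

(ii) *For $k\ge2$, the program is $p$-stable if and only if $Q$ is a simple polyhedron.*

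PROOF. *Sufficiency.* The facets and their constant normals provide charts. Let $Z_i$ be the set of contact times with the $i$-th facet.

For $k=1$, fix $t_0\in\Delta_0$, and let $q$ be the projection of $Y(t_0)$ onto the common kernel of the normals met in $\Delta$. There are only finitely many such kernels, so
$$|Y(t_0)-q|\le C\max|\nu_i\cdot Y(t_0)|\le C\int_{\Delta_0}|Y'| .$$
Hence (I) holds.

For $k\ge2$, the trajectories in Lemma 3 are bounded and equicontinuous. On a short time interval they meet only facets through one point, so (II) holds. In both cases Lemmas 1 and 3 give stability.

*Necessity.* Suppose that the program is $p$-stable and that $Q$ agrees near a point $y^*$ with $y^*+\Gamma$, where $\Gamma$ is a closed convex cone. We first show that Lemma 2 applies, with a single $\Lambda$, to any finite list of normals at smooth points $v_j$ of $\Gamma$, placed at any distinct times $t_j\in[T/2,T]$. Take
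$$y(t)=y^*+\psi(t)(y_0-y^*)+\tau\sum_j\psi_j(t)v_j .$$
Here $0\le\psi\le1$ is a fixed smooth function which is $1$ near $0$ and vanishes on $[T/4,T]$. The $\psi_j\ge0$ are smooth, have disjoint supports in $(T/4,T]$, and satisfy $\psi_j(t_j)=1$. For small $\tau>0$, this curve lies in $Q$ and its $k$-th derivative has a bound independent of the list.

A closed convex set with interior points is the intersection of its supporting half-spaces at smooth points [13, Theorem 18.8].

(i) If the cone $Q$ is not polyhedral, it therefore has pairs of smooth normals $\nu_1,\nu_2$ with $\sigma=\sigma(\nu_1,\nu_2)>0$ arbitrarily small. Place them at $t_1=T/2$ and $t_2=T/2+h$, where $h=(\sigma/\eta)^2$. Define $\xi,f,g,W$ as in the necessity part of Theorem 2.

Now $\|g\|_2\le C\sigma h^{-1/2}=C\eta$. For a small fixed $\eta$, Lemma 2 gives $\xi\cdot W(t_1)\ge T/4$ and $\|W'\|_p\le C$. By (11),
$$\sigma\le Ch^{1-1/p}=C(\sigma/\eta)^{2-2/p}.$$
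This is impossible as $\sigma\to0$, because $p>2$.

(ii) If $Q$ is not a simple polyhedron, we can choose $\Gamma$ so that its distinct smooth normals are linearly dependent. Take a circuit $\sum_{j=1}^r\lambda_j\nu_j=0$. Since $\Gamma$ has interior points, no two of its normals are opposite, and so $r\ge3$. By minimality there are vectors $v,v'$ with
$$\nu_1\cdot v=1,\quad\nu_j\cdot v=0\ \ (j\ge3),\quad\nu_1\cdot v'=0,\quad\nu_2\cdot(v+v')=0 .$$

Put $t_*=T/2$ and $\varepsilon=\eta h^{k-1/2}$, with $h$ so small that $\varepsilon<h/2$. Place $\nu_1$ at $t_*$ and $\nu_2$ at $t_*+\varepsilon$. Place each $\nu_j$, $j\ge3$, at $k$ times in $[t_*+h,t_*+2h]$, all these times being distinct.

Let $\Phi$ be a fixed smooth function which vanishes near $0$ and equals $(t-t_*)v$ for $t\ge T/4$. Let $\zeta$ be smooth, supported in $(-1,1)$, and equal to $1$ on $[0,1/2]$. The functions
$$f=\Phi^{(k)},\qquad g=\big(\varepsilon\,\zeta((t-t_*)/h)\,v'\big)^{(k)}$$
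satisfy $f+g\in\mathcal N$ and $\|g\|_2\le C\eta$.

Put $W=J^kPf$. Since $k\ge2$, Lemma 2 gives $\|W'-\Phi'\|_\infty\le1/2$ for a small fixed $\eta$. Hence
$$\nu_1\cdot W(t_*+\varepsilon)\ge\varepsilon/2,\qquad\nu_2\cdot W(t_*+\varepsilon)=0 .$$
For $j\ge3$, the function $\nu_j\cdot W$ has $k$ zeros in $[t_*,t_*+2h]$, and $\|W^{(k)}\|_p\le C$. By Rolle's theorem and Hölder's inequality, $|\nu_j\cdot W|\le Ch^{k-1/p}$ on that interval. The circuit relation at $t_*+\varepsilon$ now gives
$$\eta h^{k-1/2}\le Ch^{k-1/p},$$
which is impossible as $h\to0$. ∎

REMARK. For $k=0$, every closed convex $Q$ gives a $p$-stable program. In that case $z=\pi(f)$ is the pointwise $H(t)$-projection of $f-H^{-1}(S-H)(z-f)$ onto $Q-y_0$, and $S-H$ is smoothing. The cones which give stability are thus all cones at order zero, the polyhedral cones at order one, and the simple polyhedral cones at every higher order. In particular, Lorentz cones in dimension at least three and cones of positive semidefinite matrices of size at least two fail for every $k\ge1$ and every $p>2$.
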